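# Robust Stabilizability of Three-Operator Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-operator splitting (TOS) is an integrator in feedback with a nonlinear residual map. We ask how large its stepsize $\alpha$ can be if the integrator is replaced by any controller that observes the residual. For convex problems with an $L_h$-smooth term, a dimension-free convergence rate is possible if and only if $\alpha L_h<12+8\sqrt2$. Below this threshold, a linear time-invariant controller suffices. At distance $\delta$ from the threshold, the least order of such a controller is $\Theta(\log(1/\delta))$, and the optimal number of TOS evaluations is $\delta^{-p+o(1)}$, where $p=\pi/\big(2\arctan\sqrt{2\sqrt2-2}\big)\approx2.127$. Incremental quadratic constraints alone cannot prove this bound, because general monotone operators require $\exp(\Omega(\delta^{-1/2}))$ evaluations.

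## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(x),\tag{1}$$
in which all three functions are closed, proper and convex, and $\nabla h$ is $L_h$-Lipschitz. Davis and Yin [1] introduced the following method for it.

> **Algorithm 1: TOS**
>
> **Input:** $z^0\in\mathbb R^d$ and $\alpha,\lambda>0$. For $k=0,1,\dots$:
>
> $x_B^k=\operatorname{prox}_{\alpha g}(z^k)$
>
> $x_A^k=\operatorname{prox}_{\alpha f}\big(2x_B^k-z^k-\alpha\nabla h(x_B^k)\big)$
>
> $u^k=x_A^k-x_B^k$
>
> $z^{k+1}=z^k+\lambda u^k$

The first three lines define a map $u^k=\psi(z^k)$. Wang, Fazlyab, Chen and Preciado [2] treat the last line as a linear system in feedback with the uncertain map $\psi$, and certify the loop by matrix inequalities. Their model suggests a synthesis question: *for which stepsizes can some controller drive $\psi$ to zero?* Relaxation schedules, momentum, anchoring and Anderson acceleration, when wrapped around the TOS map, are all such controllers.

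*Related Work.* Convergence of Algorithm 1 was proved for $\alpha L_h<2$ in [1], and for $\alpha L_h<4$ with $\lambda<2-\alpha L_h/2$ in [3], [4]. Contraction factors are computed in [2], [5], [6]. Accelerated outer loops such as [7] require the TOS map to be averaged.

Without averagedness, Alacaoglu, Kim and Wright [8] solve $\rho$-cohypomonotone, $L$-Lipschitz equations when $\rho L<1$. Applied to $-\psi$, with $\rho=\alpha L_h/4-1$ and a worst-case Lipschitz constant of at least $\alpha L_h$, their result reaches at most $\alpha L_h<2+2\sqrt2$.

Robust control was brought to algorithm analysis in [9] and has been used for the synthesis of gradient methods in [10], [11]. The principle that a gain of uncertain sign obstructs integral control goes back to Morari [12].

*Our Contribution.* We show that the exact threshold is $\alpha L_h=12+8\sqrt2\approx23.31$. We also determine how the memory and the number of evaluations must grow as it is approached.

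The upper bounds use Zames–Falb multipliers [13], [14], the homotopy argument of [15], Oustaloup's approximation of fractional powers [16], and an inexact proximal estimate in the style of [17]. The lower bounds use Nemirovsky's resisting oracle [18] and the potential-theoretic view of polynomial iterations [19]. The main new step is to construct multipliers and quadratic instances that agree to second order at the threshold.

Section II sets up the feedback model. Section III constructs the controller, and Section IV gives the lower bounds. Section V works out an example, and Section VI concludes.

## II. Preliminaries

We write $\langle x,y\rangle=x^*y$ on $\mathbb C^d$, and $\|\cdot\|_k$ for the $\ell^2$ norm of a sequence over times $0,\dots,k$. Scalar filters act coordinatewise, and we omit the factor $\otimes I_d$. Set
$$\beta=1+\sqrt2,\qquad a_\star=4\beta^2=12+8\sqrt2,\qquad \theta_0=\arctan\sqrt{2/\beta},\qquad p=\frac{\pi}{2\theta_0}.$$
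Note that $\theta_0<\pi/4$, so $p>2$. Positive constants $c,C$ may change from line to line. They never depend on $\delta$, $k$, $d$ or the problem instance.

**Definition 1 (Problem class).** The class $\mathcal P_a$ consists of the problems (1), in all dimensions, for which $\alpha L_h\le a$ and $\psi$ has a zero.

If $\psi(z^\star)=0$, then $\operatorname{prox}_{\alpha g}(z^\star)$ solves (1). Moreover, $-u^k/\alpha\in\partial f(x_A^k)+\partial g(x_B^k)+\nabla h(x_B^k)$ is the optimality residual used in [2].

**Definition 2 (Controllers).** A *controller* is a deterministic rule that chooses $z^k$ from $z^0,u^0,\dots,u^{k-1}$, where $u^i=\psi(z^i)$. It may know $a$ and $d$. A *linear controller of order $n$* is a real system
$$\xi^{k+1}=\mathsf A\xi^k+\mathsf Bu^k,\qquad z^k=\mathsf C\xi^k,\qquad \mathsf A\in\mathbb R^{n\times n}.$$
It is *robustly convergent* on $\mathcal P_a$ if $u^k\to0$ for every problem in $\mathcal P_a$ and every initial state.

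**Definition 3 (Zames–Falb multiplier).** We use this name for a function $\Pi(\omega)=\sum_{j\ne0}\pi_j(1-e^{ij\omega})$ with summable coefficients $\pi_j\ge0$.

### A. Quadratic Constraints for Three-Operator Splitting

Compare two evaluations of $\psi$, and let $z,x,u,r$ be the increments of $z^k,x_B^k,u^k,\alpha\nabla h(x_B^k)$. Monotonicity and cocoercivity say that the following forms are nonnegative:
$$Q_g=\langle x,z-x\rangle,\qquad Q_h=\langle x-r/a,r\rangle,\qquad Q_f=\langle x+u,x-z-r-u\rangle.\tag{2}$$
These are the incremental quadratic constraints of [2]. For complex arguments,
$$Q_f+Q_g+Q_h=-\|u\|^2-\langle u,z+r\rangle-\|r\|^2/a+\langle u,x\rangle-\langle x,u\rangle.\tag{3}$$
For real increments, maximizing (3) over $r$ gives the first inequality below. Nonexpansiveness of proximal maps and their reflections gives the second:
$$\langle u,z-Tu\rangle\le-\|u\|^2\quad(T\ge a/4),\qquad\qquad \|u\|\le(2+a)\|z\|.\tag{4}$$

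Convexity gives more. Suppose that the increments from a fixed base point form $\ell^2$ sequences, and let $\widehat Q_i(\omega)$ be (2) evaluated on their Fourier transforms. Then every Zames–Falb multiplier satisfies [13], [14]
$$\int_{-\pi}^{\pi}\operatorname{Re}\big(\Pi\,\widehat Q_i\big)\,d\omega\ge0,\qquad i\in\{f,g,h\}.\tag{5}$$

To see this, note that each form pairs a point $y^k$ with a subgradient $s^k$ of a convex function $\phi\ge\phi(0)=0$. For $Q_h$, the function is $(\alpha h)^*-\|\cdot\|^2/(2a)$, after translation. The values $\phi(y^k)\le\langle s^k,y^k\rangle$ are summable. Summing $\langle s^k,y^k-y^{k+j}\rangle\ge\phi(y^k)-\phi(y^{k+j})$ over $k\in\mathbb Z$ and applying Parseval's identity gives (5).

## III. Convergence of TOS Below the Threshold

Throughout this section, $a=a_\star-\delta$.

### A. A Frequency-Dependent Matrix Inequality

By (4), the residual is well behaved as a function of $z-Tu$ when $T\ge6$. We therefore want a filter $K$ with static gain $T$. Strict causality forces $K(\infty)=0$, so its gain must travel from $0$ to $T$. The next lemma identifies a region through which it can travel. The region has a neck of width proportional to $\sqrt\delta$ at the point $\sqrt2$.

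**Lemma 1.** Fix $0<\theta<\theta_0$. There are a complex neighborhood $U$ of $[0,7]$ and constants $c,C$ with the following property. For all small $\delta>0$, there are smooth functions $\sigma_f,\sigma_g,\sigma_h:U\to\mathbb C$ with
$$\|\sigma_i\|_{C^4}\le C,\qquad \operatorname{Re}\sigma_i\ge c,\qquad \sigma_i(\bar t)=\overline{\sigma_i(t)},$$
such that
$$\operatorname{Re}\sum_i\sigma_i(t)Q_i\le-c\big(\delta+|t-\sqrt2|^2\big)\big(\|x\|^2+\|u\|^2+\|r\|^2\big)\tag{6}$$
whenever $z=tu$, $t\in U$, and
$$(\operatorname{Im}t)^2\le\tan^2\theta\,\big((\operatorname{Re}t-\sqrt2)^2+\delta/8\big).\tag{7}$$

*Proof.* See Appendix A.

### B. The Controller

Fix $q>p$ and put $\gamma=1/q<1/2$. Choose $\eta>0$ with $\theta:=\pi\gamma/2+8\eta<\theta_0$. Let $N$ be a large integer depending only on $q$. Let $n$ be the least integer for which $\varepsilon=e^{-\eta n}$ satisfies $\varepsilon^\gamma\le10^{-3}4^{-N}\delta$. Then $n\le C\log(1/\delta)$ and $\varepsilon\ge c\delta^q$. Define
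$$Y(\zeta)=\prod_{l=0}^{n-1}\frac{\zeta-1+e^{-\eta(l+\gamma)}}{\zeta-1+e^{-\eta l}},\qquad 
\Phi(y)=\sum_{j=1}^N\frac{2^jy}{1+2^jy}\Bigg/\sum_{j=1}^N\frac{2^j}{1+2^j},$$
and
$$K=\sqrt2+K_+-K_-,\qquad K_+=5\Phi(\varepsilon^\gamma/Y),\qquad K_-=\big(\sqrt2+5\Phi(\varepsilon^\gamma)\big)\Phi(Y).\tag{8}$$

Appendix B shows that $K$ is stable and strictly proper, and that $T:=K(1)\in[6,7]$. Its degree is at most $2Nn$. Let $(\mathsf A,\mathsf B,\mathsf C)$ be a minimal realization of $K$.

> **Algorithm 2: Filtered TOS**
>
> **Input:** $z^0\in\mathbb R^d$ and $\lambda>0$.
>
> Set $\xi^0=(I-\mathsf A)^{-1}\mathsf B\psi(z^0)$ and $w^0=z^0-T\psi(z^0)$. For $k=0,1,\dots$:
>
> $z^k=w^k+\mathsf C\xi^k,\qquad u^k=\psi(z^k)$
>
> $\xi^{k+1}=\mathsf A\xi^k+\mathsf Bu^k,\qquad w^{k+1}=w^k+\lambda u^k$

Each iteration evaluates $\psi$ once. The next lemma says that, inside the nonlinear loop, $K$ acts almost like the constant $T$ when the input varies slowly.

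**Lemma 2.** If $N$ is large enough, there is $C_1\ge1$, depending only on $q$, with the following property for all small $\delta$. Take a problem in $\mathcal P_a$, a point $\bar z$, and $\bar u=\psi(\bar z)$. For any sequence $v$, the solution of
$$z=\bar z+v+K(u-\bar u),\qquad u^k=\psi(z^k),$$
with the filter initially at rest, satisfies
$$\|(K-T)(u-\bar u)\|_k\le\frac{C_1}{\varepsilon}\|Dv\|_k.\tag{9}$$
Here $(Dv)^k=v^k-v^{k-1}$ and $v^{-1}=0$.

*Proof.* See Appendices B–D.

**Theorem 1.** Fix $q>p$, let $\delta>0$ be small, and take $\lambda=\varepsilon/(2C_1)$. For every problem in $\mathcal P_{a_\star-\delta}$, the following hold.

1. The iterates $z^k$ of Algorithm 2 converge to a zero of $\psi$, and $x_B^k$ converges to a solution of (1). For every zero $z^\star$,
$$\min_{i<k}\|u^i\|^2\le\frac1k\sum_{i=0}^{\infty}\|u^i\|^2\le\frac{C\,\|z^0-z^\star\|^2}{\delta^{q}\,k}.\tag{10}$$
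2. Convergence holds from every initial state $(w^0,\xi^0)$. Thus the recursion is a robustly convergent linear controller of order $O(\log(1/\delta))$.
3. If one of $f,g,h$ is strongly convex and one of $f,g$ has a Lipschitz gradient, then the same controller converges linearly.

*Proof.* See Appendix E.

**Remark 1.** The classes $\mathcal P_a$ are nested, so Theorem 1 covers every $a<a_\star$. Part 3 is the linear-convergence regime of [1], [2].

## IV. Lower Bounds for TOS

Identify $\mathbb R^4$ with $\mathbb C^2$. For $\varphi\in[0,\pi/2]$ and complex $|\upsilon|\le1$, let $g$ and $f$ be the indicators of the complex lines through $(1,0)$ and $(\cos\varphi,\sin\varphi)$, respectively. Let
$$\alpha h(x)=\tfrac a2|\langle \mathbf n,x\rangle|^2,\qquad \mathbf n=\big(\sin\tfrac\varphi2,\,-\upsilon\cos\tfrac\varphi2\big).$$
Write $J_g,J_f$ for the two projections. Then $\psi(z)=-Mz$, where $M=J_g-J_f(2J_g-I-a\mathbf n\mathbf n^*J_g)$. Direct multiplication gives
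$$\det M=\sin^2\varphi,\qquad \operatorname{tr}M=2\sin^2\varphi+\tfrac a2\cos\varphi\,\big(\cos\varphi(1-\cos\varphi)-\upsilon\sin^2\varphi\big).\tag{11}$$

Let $\Sigma_a$ be the compact set of all eigenvalues of these matrices. The choice $\upsilon=\cos\varphi/(1+\cos\varphi)$ shows that it contains the circle $|s-\frac12|=\frac12$.

For an infinite compact set $\Sigma$, define
$$E_m(\Sigma)=\min\Big\{\max_\Sigma|P|:\ P\in\mathbb R[s],\ \deg P\le m,\ P(0)=0,\ P'(0)=1\Big\}.$$

**Lemma 3.** Let $\Sigma\subseteq\Sigma_a$ be infinite and compact. For every controller and every $k$, there is a problem in $\mathcal P_a$ of dimension at most $8k+4$, with a unique zero $z^\star$, such that $\|z^0-z^\star\|=1$ and
$$\min_{i\le k}\|u^i\|\ge E_{2k+1}(\Sigma).$$
In this problem, $f$ and $g$ are indicators of affine subspaces and $h$ is quadratic.

*Proof.* See Appendix F.

### A. Case 1: At and Above the Threshold

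**Theorem 2.** Let $a\ge a_\star$. For every controller and every $k$, some problem in $\mathcal P_a$ with $z^0\ne z^\star$ satisfies
$$\min_{i\le k}\|u^i\|\ge\|z^0-z^\star\|/\sqrt2.$$
Consequently, a dimension-free rate of convergence of the residual is achievable on $\mathcal P_a$ if and only if $a<12+8\sqrt2$.

*Proof.* See Appendix F.

### B. Case 2: Approaching the Threshold

Let $\mathcal N(a)$ be the least $k$ for which some controller guarantees $\min_{i\le k}\|u^i\|\le\|z^0-z^\star\|/10$ throughout $\mathcal P_a$. The next two theorems show that Theorem 1 has the optimal exponent and, up to a constant factor, the optimal order.

**Theorem 3.** As $\delta\downarrow0$, we have $\mathcal N(a_\star-\delta)=\delta^{-p+o(1)}$.

*Proof.* See Appendix G.

**Theorem 4.** As $\delta\downarrow0$, the least order of a robustly convergent linear controller on $\mathcal P_{a_\star-\delta}$ is $\Theta(\log(1/\delta))$.

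*Proof.* See Appendix H.

The constraints (2) remain valid if $\partial f,\partial g$ are replaced by maximal monotone operators and $\nabla h$ by a $1/L_h$-cocoercive operator. Let $\mathcal N_{\rm op}$ be the analogue of $\mathcal N$ for this larger class.

**Proposition 1.** For small $\delta$, we have $\mathcal N_{\rm op}(a_\star-\delta)\ge\exp(c/\sqrt\delta)$.

*Proof.* See Appendix I.

**Remark 2.** It follows that no argument using only (2), between any number of pairs of points, can prove (10) for any controller.

## V. Example

Take $\varphi=\pi/4$ and $\upsilon=1$, and restrict to the real plane. Then $f$ and $g$ are the indicators of two lines meeting at $45^\circ$, and $h$ is $L_h/2$ times the squared distance to their bisector. By (11), the eigenvalues of $M$ solve
$$s^2-\Big(1-\frac a{4\beta}\Big)s+\frac12=0.$$
As $a$ increases, they move along the circle $|s|=1/\sqrt2$.

- For $a<4\beta\approx9.66$, they lie in the right half-plane, and Algorithm 1 converges for small $\lambda$.
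- For $4\beta\le a<a_\star$, Algorithm 1 diverges for every $\lambda>0$ and every $z^0\ne0$, while Algorithm 2 converges.
- At $a=a_\star$, they meet at $-1/\sqrt2$. The relation $z=\sqrt2\,u$ acquires a nonzero solution, and the neck in (7) closes.

## VI. Conclusion

Feedback from the residual extends the stepsize range of TOS to exactly $\alpha<(12+8\sqrt2)/L_h$. Near this limit, general convex problems have the same complexity exponent as quadratic ones, and monotone inclusions are exponentially harder. The constants in our construction are large and have not been optimized. The lower bounds concern deterministic schemes that keep $\alpha$ fixed and observe only $\psi$.

## Appendix

### A. Proof of Lemma 1

Write $(\sigma_f,\sigma_g,\sigma_h)=(\sigma,\sigma+\mu,\sigma+\nu)$ with $\sigma=1+i\chi$ and $\chi$ real. Let $\mathcal Q$ be the left side of (6). Suppose that
$$b=\frac a{4(1+\operatorname{Re}\nu)}>0,\qquad \mu t=2(i\chi+b\nu\bar\sigma).\tag{12}$$
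Using (3) and completing the square in $r$, we obtain
$$\mathcal Q=-\frac{\|\ell\|^2}{4b}-\big(\operatorname{Re}(\sigma(1+t))-b|\sigma|^2\big)\|u\|^2-\big(\operatorname{Re}\mu-b|\nu|^2\big)\|x\|^2,\tag{13}$$
where $\ell=r-2b(\bar\nu x-\bar\sigma u)$.

*Away from $\sqrt2$.* Take $a=a_\star$ and $\chi=0$. For real $t>0$,
$$4(1+t)(1+2/t)=a_\star+4(t-\sqrt2)^2/t.\tag{14}$$
If $t\ne\sqrt2$, we can therefore choose $\nu\in(0,2/t)$ with $b<1+t$. This makes (13) negative definite.

At $t=0$, take $\nu=6$ and leave $\mu$ free. The maximum of $\mathcal Q$ over $r$ is $\frac{a_\star}{28}\|6x-u\|^2-\|u\|^2-\mu\|x\|^2$, which is negative definite for large $\mu$.

In both cases the multipliers are positive constants. They remain strictly feasible for nearby complex $t$ and for all $a\le a_\star$.

*Near $\sqrt2$.* Put $\vartheta=\arg t$ and choose
$$\chi=-\frac\vartheta\beta,\qquad b=\frac{\operatorname{Re}(\sigma(1+t))}{|\sigma|^2},\qquad 
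\nu=\frac\sigma{\bar t}+\sqrt{\frac{|\sigma|^2}{|t|^2}+\frac2b\operatorname{Re}\frac{i\chi}t}.$$
Define $\mu$ by the second equation in (12), and set $\tilde a(t)=4b(1+\operatorname{Re}\nu)$. Identity (13) then holds with $a=\tilde a(t)$, and its last two coefficients vanish.

On the circle $|t|=\sqrt2$, Taylor expansion gives
$$b=\beta+(3-5/\sqrt2)\vartheta^2+O(\vartheta^4),\qquad 1+\operatorname{Re}\nu=\beta-(3-2\sqrt2)\vartheta^2+O(\vartheta^4).$$
The function $\tilde a$ is even in $\vartheta$ and equals (14) on the real axis. Hence
$$\Delta:=\tilde a(t)-a=\delta+2\sqrt2(\operatorname{Re}t-\sqrt2)^2-(2+\sqrt2)(\operatorname{Im}t)^2+O(|t-\sqrt2|^3).$$
Since $2\sqrt2/(2+\sqrt2)=\tan^2\theta_0$, condition (7) implies $\Delta\ge c(\delta+|t-\sqrt2|^2)$ in a fixed neighborhood of $\sqrt2$. At such points,
$$\mathcal Q=-\frac{\|\ell\|^2}{4b}-(1+\operatorname{Re}\nu)\Big(\frac1a-\frac1{\tilde a}\Big)\|r\|^2\le-c\Delta\big(\|\ell\|^2+\|r\|^2\big).$$

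It remains to make this bound definite. At $t=\sqrt2$, the equations $\ell=r=0$ give $u=\sqrt2x$ and $Q_g=\|x\|^2$. Thus $\operatorname{Re}Q_g+C(\|\ell\|^2+\|r\|^2)$ is positive definite for large $C$, uniformly near $\sqrt2$. Replacing $\mu$ by $\mu-c'\Delta$, with a small fixed $c'>0$, yields (6). These local multipliers are smooth and conjugate symmetric, and their real parts are bounded below.

Finally, $\mathcal Q$ is linear in the multipliers. A finite partition of unity in $\operatorname{Re}t$, independent of $\delta$, joins the local choices. ∎

### B. Properties of the Filter

In this subsection and the next, $c$ and $C$ are absolute. Let $\zeta=e^{i\omega}$ with $|\omega|\le\pi$. For $0\le b\le1$,
$$|\zeta-1+b|^2=b^2+(1-b)|\zeta-1|^2\ge\tfrac15\big(b^2+|\zeta-1|^2\big).\tag{15}$$

Put $F(y)=e^{-y}/(\zeta-1+e^{-y})$. By (15), its total variation on $[0,\infty)$ is at most $5\pi/2<8$. Also, $\log Y=-\sum_l\int_{\eta l}^{\eta(l+\gamma)}F$. Comparing each integral with $\gamma\int_{\eta l}^{\eta(l+1)}F$ gives
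$$\big|\log Y-\gamma\log\big(1-(1-\varepsilon)/\zeta\big)\big|\le8\eta.$$
Thus $|\arg Y|\le\theta$ and $|Y|\asymp(|\omega|+\varepsilon)^\gamma$.

By the maximum principle, the bound on the argument holds throughout $|\zeta|\ge1$, so $K$ is stable. From $Y(\infty)=1$ and $Y(1)=\varepsilon^\gamma$, we get $K(\infty)=0$ and $T\in[6,7]$.

*Slow variation.* For $1\le j\le4$, (15) gives
$$|\partial_\zeta^j\log Y|\le j!\int_\varepsilon^1|\zeta-1+b|^{-j-1}db\le C(|\omega|+\varepsilon)^{-j}.$$
On $\operatorname{Re}y\ge0$, the first four derivatives of $y/(1+y)$ with respect to $\log y$ are bounded by $C\min(|y|,|y|^{-1})$. The corresponding derivatives of $K$ with respect to $\log Y$ are therefore at most $C/N$.

Moreover, $\log Y$ stays within a bounded distance of $[\gamma\log\varepsilon,0]$, and (8) maps this interval monotonically onto $[0,T]$. Hence
$$\operatorname{dist}(K,[0,7])\le\frac CN,\qquad |\partial_\omega^jK|\le\frac{C}{N(|\omega|+\varepsilon)^j}\quad(1\le j\le4).\tag{16}$$

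*Passage through the neck.* The map $\Phi$ preserves the sector $|\arg y|\le\theta$, and on this sector
$$c\min(1,|y|)\le|\Phi(y)|\le\tfrac32\,2^N|y|.$$
The choice of $\varepsilon$ then gives $|K_+K_-|\le\delta/32$. Therefore
$$(\operatorname{Im}K)^2\le\tan^2\theta\,(\operatorname{Re}K_++\operatorname{Re}K_-)^2\le\tan^2\theta\,\big((\operatorname{Re}K-\sqrt2)^2+\delta/8\big),$$
so $K(e^{i\omega})$ satisfies (7). Since $2\gamma<1$, we also have
$$\delta+|K-\sqrt2|^2\ge|K_+|^2\ge c\Big(\frac{\varepsilon}{|\omega|+\varepsilon}\Big)^{2\gamma}\ge\frac{c\,\varepsilon}{|\omega|+\varepsilon}.\tag{17}$$

### C. Slowly Varying Multipliers

Define
$$G_\rho(\omega)=\operatorname{Re}\frac{\zeta-1}{\zeta-1+\rho}=\sum_{j\ge1}\rho(1-\rho)^{j-1}(1-\cos j\omega),\qquad 
W=\int_0^{1/2}\min\Big(1,\frac{\rho^2}{\varepsilon^2}\Big)G_\rho\,d\rho.$$
By (15), $G_\rho\asymp\omega^2/(|\omega|+\rho)^2$ and $|G_\rho^{(l)}|\le C(|\omega|+\rho)^{-l}$ for $l\le4$. Since $G_\rho$ is even and vanishes at zero, we also have $|G^{(l)}_\rho|\le C|\omega|^{2-l}/(|\omega|+\rho)^2$ for $l\le2$. Integration gives
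$$W\asymp\frac{\omega^2}{|\omega|+\varepsilon},\qquad |W^{(l)}|\le C|\omega|^{1-l}\quad(l\le4).\tag{18}$$

The function $W$ is a Zames–Falb multiplier. Restricting the integral to $1/(4|j|)\le\rho\le1/(2|j|)$ shows that its coefficients satisfy
$$\pi_j\ge c\,j^{-2}\min\big(1,(\varepsilon j)^{-2}\big).$$

**Lemma 4.** Let $\sigma$ be smooth and $2\pi$-periodic, with $\sigma(-\omega)=\overline{\sigma(\omega)}$. Suppose that
$$\operatorname{Re}\sigma\ge\sigma_{\min}>0,\qquad|\operatorname{Im}\sigma|\le\kappa,\qquad|\sigma^{(l)}|\le\kappa(|\omega|+\varepsilon)^{-l}\quad(1\le l\le4).$$
If $\kappa/\sigma_{\min}$ is below an absolute constant, then $W\sigma$ is a Zames–Falb multiplier.

*Proof.* For each $j\neq0$, we find a real $\sigma^\circ\ge\sigma_{\min}$ such that the $j$th Fourier coefficient of $W(\sigma-\sigma^\circ)$ has modulus at most $C\kappa\pi_j$.

If $|j|\le1/\varepsilon$, take $\sigma^\circ=\operatorname{Re}\sigma(1/|j|)$. By (18), the $l$th derivative of $W(\sigma-\sigma^\circ)$ is bounded by $C\kappa|\omega|^{1-l}\big(1+\big|\log|j\omega|\big|\big)$. Split this function with a smooth cutoff between $|\omega|=1/|j|$ and $|\omega|=2/|j|$. The inner part has $L^1$ norm at most $C\kappa/j^2$. Four integrations by parts give the same bound for the coefficient of the outer part.

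If $|j|>1/\varepsilon$, take $\sigma^\circ=\sigma(0)$. The product rule gives
$$\big|\big(G_\rho(\sigma-\sigma^\circ)\big)^{(4)}\big|\le\frac{C\kappa}{\rho^2(|\omega|+\varepsilon)^2}+\frac{C\kappa}{\varepsilon(|\omega|+\rho)^3}.$$
The integral of this bound over $\omega$ is at most $C\kappa/(\varepsilon\rho^2)$. Integrating against the weight in $\rho$ bounds the coefficient by $C\kappa\varepsilon^{-2}j^{-4}$, as required.

The Fourier coefficients of $W\sigma$ at $j\ne0$ are therefore real, summable and nonpositive. Since $W(0)=0$, the claim follows. ∎

### D. Proof of Lemma 2

We work with increments from $\bar z$, extended by zero to negative times. The loop is then $z=v+Ku$.

*An a priori estimate.* Suppose that $v,z\in\ell^2$. Fix $N$ so large that, by (16) and Lemmas 1 and 4, the curve $K(e^{i\omega})$ lies in $U$ and each $W\sigma_i(K)$ is a Zames–Falb multiplier.

Put $X=(x,u,r)$. The input $v$ changes the forms $\widehat Q_i$ by at most $C\|\hat v\|\|\hat X\|$. Thus (5), (6) and (17) imply
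$$0\le\int W\Big(-\frac{c\,\varepsilon}{|\omega|+\varepsilon}\|\hat X\|^2+C\|\hat v\|\|\hat X\|\Big)d\omega.$$
Young's inequality and (18) give
$$\int\frac{\omega^2}{(|\omega|+\varepsilon)^2}\|\hat u\|^2d\omega\le\frac C{\varepsilon^2}\int\omega^2\|\hat v\|^2d\omega.$$
By (16), $|K-T|\le C|\omega|/(|\omega|+\varepsilon)$. This proves (9) with $k=\infty$.

By (4), $\|u^k\|\le\|v^k+((K-T)u)^k\|$. Hence $\|z\|_{\ell^2}\le\Gamma\|v\|_{\ell^2}$, where $\Gamma$ depends only on $q$ and $\delta$.

*Removing the assumption $z\in\ell^2$.* For $\tau\in[0,1]$, replace each translated proximal map $J$ by $(1-\tau)I+\tau J$, and multiply the translated gradient by $\tau$. By Moreau's theorem [20], a nonexpansive gradient of a convex function is a proximal map. The a priori estimate therefore applies to each resulting map $\psi_\tau$. Moreover, $\psi_0=0$ and
$$\|\psi_{\tau'}(z)-\psi_\tau(z)\|\le C|\tau'-\tau|\,\|z\|.$$

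Suppose that the loop at $\tau$ maps $\ell^2$ into $\ell^2$, as it does at $\tau=0$. By causality, it satisfies $\|z\|_k\le\Gamma\|v\|_k$ for every input. View the loop at $\tau'$ as the loop at $\tau$ with input $v+K(\psi_{\tau'}-\psi_\tau)(z)$. Then
$$\|z\|_k\le\Gamma\|v\|_k+C\Gamma|\tau'-\tau|\,\|z\|_k.$$
Stability thus extends in steps of a fixed length, and reaches $\tau=1$.

Finally, continue $v^0,\dots,v^k$ by a linear ramp to zero. Its contribution to $\|Dv\|_{\ell^2}$ vanishes as its length grows. Causality now gives (9) for every $k$. ∎

### E. Proof of Theorem 1

Put $e^k=\mathsf C\xi^k-Tu^k$, so that $z^k-Tu^k=w^k+e^k$. By (4), $\langle u^k,w^k+e^k-z^\star\rangle\le-\|u^k\|^2$. Since $\lambda\le1/4$, it follows that
$$\|w^{k+1}-z^\star\|^2\le\|w^k-z^\star\|^2-\tfrac34\lambda\|u^k\|^2+\lambda\|e^k\|^2.\tag{19}$$

*The rate.* For the initialization in Algorithm 2, apply Lemma 2 with $\bar z=z^0$ and $v=w-w^0$. It gives $\|e\|_k\le\frac12\|u\|_k$. Summing (19) and using (4), we obtain
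$$\tfrac\lambda2\|u\|_{\ell^2}^2\le\|w^0-z^\star\|^2\le C\|z^0-z^\star\|^2.$$
Since $\lambda\ge c\delta^q$, this proves (10).

*Convergence from any state.* Let $S^k=(w^k-z^\star,\xi^k)$. Apply Lemma 2 with $\bar z=z^\star$ and $v^k=w^k-z^\star+\mathsf C\mathsf A^k\xi^0$. This gives $\|e\|_k\le\frac12\|u\|_k+C_\delta\|S^0\|$, where $C_\delta$ may depend on $\delta$. Summing (19) yields
$$\|u\|_{\ell^2}+\|e\|_{\ell^2}\le C_\delta'\|S^0\|.\tag{20}$$

By (19) and (20), $\|w^k-z^\star\|$ converges for every zero $z^\star$. Also, $u^k\to0$ and $z^k-w^k\to0$. Every cluster point of $w^k$ is therefore a zero of $\psi$, and the whole sequence converges to it. This proves parts 1 and 2.

*Linear convergence.* Under the assumptions of part 3, we claim that $\|z-z^\star\|\le C'\|\psi(z)\|$ for a problem-dependent constant $C'$. The monotonicity, strong monotonicity and cocoercivity inequalities are closed, homogeneous conditions on the increments $(z,x,u,r)$. By compactness on $\|z\|=1$, it suffices to show that $u=0$ forces $z=0$.

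If $u=0$, the three subgradient increments sum to zero, so their nonnegative inner products with $x$ all vanish. Strong convexity gives $x=0$. Cocoercivity forces two of the subgradient increments to vanish, and hence the third. Thus $z=0$.

The claim, the stability of $\mathsf A$, and (20) restarted at time $k$ give $\sum_{i\ge k}\|S^i\|^2\le C''\|S^k\|^2$. These tail sums therefore decrease geometrically. ∎

### F. Proofs of Lemma 3 and Theorem 2

Let $E=E_{2k+1}(\Sigma)>0$, and call a polynomial admissible if it is feasible in this minimum. The admissible polynomials form an affine space of dimension $2k$. The optimality condition and Carathéodory's theorem give at most $2k+1$ nonzero points $s_j\in\Sigma$, with probability weights $\pi_j$, such that
$$\sum_j\pi_j|P(s_j)|^2\ge E^2\quad\text{for every admissible }P.$$

Take the direct sum of instances having the eigenvalues $s_j$, and call its real matrix $M$. Let $b$ have blocks $\sqrt{\pi_j}\,v_j$, where the $v_j$ are unit eigenvectors. Then $\|b\|=1$ and $\|P(M)b\|\ge E$ for every admissible $P$.

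Put $\mathcal K_j=\operatorname{span}_{\mathbb R}(Mb,\dots,M^jb)$. Then $\dim\mathcal K_j=j$ for $j\le2k+1$. Otherwise, dividing a linear relation by a suitable monomial would give an admissible polynomial vanishing at every $s_j$.

For any orthogonal $O$, rotating and translating the problem gives
$$\psi(z)=OM\big(b-O^T(z-z^0)\big),\qquad z^\star=z^0+Ob.$$
We choose $O$ inductively, starting with any isometry on $\mathcal K_1$. Suppose that its restriction to $\mathcal K_{2i-1}$ determines $u^0,\dots,u^{i-1}$, and hence $z^i$. Extend it isometrically to $\mathcal K_{2i+1}$ so that $z^i-z^0\in O\mathcal K_{2i}$. Then $u^i=OP(M)b$ for an admissible $P$ of degree at most $2i+1$, and later extensions do not change this vector. This proves Lemma 3.

For Theorem 2, it suffices to take $a=a_\star$. With $\varphi=\pi/4$, the determinant in (11) is $1/2$, and the traces cover $[-\sqrt2,\sqrt2]$. Thus $\Sigma_{a_\star}$ contains the circle $|s|=1/\sqrt2$. On this circle, Cauchy's estimate gives $E_m\ge1/\sqrt2$ for every $m$. Lemma 3 gives the bound, and Theorem 1 gives the converse. ∎

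### G. Proof of Theorem 3

The upper bound follows from (10). For the lower bound, fix $0<q<p$, and choose $\theta\in(\theta_0,\pi/4)$ with $q\theta<\pi/2$.

*The spectrum near the neck.* Write $w=w_1+iw_2$. We claim that, for a small fixed $r_0$,
$$|w|\le r_0,\quad w_2^2\ge w_1^2\tan^2\theta+\delta\quad\Longrightarrow\quad s=-e^w/\sqrt2\in\Sigma_a.\tag{21}$$

Choose $\varphi$ by $\sqrt2\sin\varphi=e^{w_1/\beta^2}$, so that $\varphi-\pi/4=w_1/\beta^2+O(w_1^2)$. By (11), $s$ is an eigenvalue when the trace equals
$$\tau=s+\sin^2\varphi/s=-2\sin\varphi\,\cosh(2w_1/\beta+iw_2).$$
The available traces fill a disc whose radius is bounded below. Its leftmost point is
$$\tau_0=2\sin\varphi\Big(\sin\varphi-\frac{a(1+\sin\varphi)}{A(\varphi)}\Big),\qquad A(\varphi)=4\Big(1+\frac1{\sin\varphi}\Big)\Big(1+\frac1{\cos\varphi}\Big).$$
We have $A(\pi/4+y)=a_\star(1+\sqrt2y^2+O(y^4))$ and $4/\beta^2+2/\beta^3=2/\beta$. Therefore
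$$\operatorname{Re}\tau-\tau_0=\sin\varphi\Big(w_2^2-\frac2\beta w_1^2-\frac{2+\sqrt2}{a_\star}\delta\Big)+O(|w|^3)\ge c|w|^2.$$
Since $|\tau-\tau_0|^2=O(|w|^4)$, the point $\tau$ lies in the disc. This proves (21).

With $\varphi=\pi/4$, increasing the real trace up to $\sqrt2$ also shows that $\Sigma_a$ contains the circle $|s|=1/\sqrt2$, except possibly for the gap $|\arg(-s)|<\sqrt\delta$.

*A rectangle estimate.* Let $H$ be subharmonic near the rectangle $|\operatorname{Re}y|\le\Lambda$, $|\operatorname{Im}y|\le\theta$. Suppose that $H\le0$ on the horizontal sides, and that $H\le H_-$ and $H\le H_+$ on the left and right sides, where $H_\pm\ge0$. Whenever $q\theta<\pi/2$, comparison with the harmonic functions $\operatorname{Re}e^{\pm qy}$ gives
$$H(y)\le\frac{H_-e^{-q(\Lambda+\operatorname{Re}y)}+H_+e^{-q(\Lambda-\operatorname{Re}y)}}{\cos q\theta}.\tag{22}$$

*The polynomial bound.* Let $P$ attain $E=E_m(\Sigma_a)$, and put $H=\log(|P|/E)$. Outside the circle $|s-\frac12|=\frac12$, the maximum principle gives $H\le m\log|2s-1|$. In particular, $H\le m$ near $-1/\sqrt2$.

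Map the rectangle conformally into the $s$-plane by
$$s=-\frac{e^w}{\sqrt2},\qquad w=\frac{\sqrt\delta}{\sin\theta}\sinh y,\qquad\text{where }\ \frac{\sqrt\delta}{\sin\theta}\cosh\Lambda=r_0.$$
Then $e^{-2\Lambda}\le C\delta$. By (21), the horizontal sides map into $\Sigma_a$. The middle vertical segment maps onto the gap, and the left half maps into $|s|<1/\sqrt2$.

Take $H_+=m$, and let $H_-$ be the maximum of $\max(H,0)$ on the left side. Choose $\Lambda_0$ with $e^{-q\Lambda_0}=\frac12\cos q\theta$. On the segment $\operatorname{Re}y=\Lambda_0-\Lambda$, estimate (22) gives
$$H\le H_-/2+Cm\delta^q.\tag{23}$$

Remove the image of $\{\Lambda_0-\Lambda\le\operatorname{Re}y\le0\}$ from the disc $|s|<1/\sqrt2$. The boundary of what remains lies in the union of $\Sigma_a$ and the image of that segment. Hence (23) holds throughout the remaining region.

This region contains the image of the left side, so $H_-\le2Cm\delta^q$. It also contains $|s|\le1/2$. Cauchy's estimate now gives $\frac12\le E\exp(2Cm\delta^q)$. Thus $E\le1/10$ requires $m\ge c\delta^{-q}$, and Lemma 3 completes the proof. ∎

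### H. Proof of Theorem 4

Theorem 1 gives the upper bound. For the lower bound, let $\mathcal T$ be the transfer function of a robustly convergent controller of order $n$.

Take $s\in\Sigma_a\setminus\{0\}$, translate the corresponding problem by an eigenvector $z^\star$, and start the controller at zero. The transform of the residual is
$$\frac{s\,\zeta\,z^\star}{(\zeta-1)(1+s\mathcal T(\zeta))}.$$
Convergence forces $\mathcal T(1)=\infty$, and $\mathcal T(\zeta)\ne-1/s$ for $|\zeta|>1$.

Regard $F=\mathcal T-\sqrt2$ as a function of $y=(\zeta-1)/(\zeta+1)$. Since $\theta<\pi/4$ in (21), there are constants $C_2,r_1$ such that, on $\operatorname{Re}y>0$, the function $F$ omits
$$\Omega=\{t:\ C_2\sqrt\delta\le|t|\le r_1,\ |\operatorname{Im}t|\ge|\operatorname{Re}t|\}.$$
For real $y\in[0,1]$, the value of $\mathcal T$ travels from $\infty$ to $0$ and avoids $-1$. There is therefore an interval $I$ on which $F$ passes between $4C_2\sqrt\delta$ and $r_1/4$ without leaving that range.

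Let $y_j$ be the finite nonzero zeros and poles of $F$, counted with multiplicity. There are at most $2n$ of them. Put
$$b(r)=\sum_j\min\big(r/|y_j|,\,|y_j|/r\big),\qquad\text{so that}\qquad\int_0^\infty b(r)\frac{dr}r\le4n.$$
We show that $|rF'(r)/F(r)|\le8b(r)$ on $I$.

Suppose first that $b(r)>1/4$. The function $F$ omits the disc with center $o=iF(r)$ and radius $\varrho=F(r)/2$. The Schwarz–Pick lemma, applied to $\varrho/(F-o)$, gives
$$|rF'(r)|\le\frac{|F(r)-o|^2-\varrho^2}{2\varrho}\le2F(r),$$
which suffices.

Suppose next that $b(r)\le1/4$. On $|y|=r$, factor $F(y)$ as a constant times $y^l\prod_j(1-t_j)^{\pm1}$, where $t_j$ is $y/y_j$ or $y_j/y$ and $\sum|t_j|=b(r)$. The product has modulus in $[3/4,4/3]$ and argument at most $\pi/8$ in absolute value. It is positive at $y=r$.

If $l\ne0$, then $F(re^{3\pi i/(8l)})\in\Omega$, a contradiction. Hence $l=0$, and logarithmic differentiation gives $|rF'/F|\le\frac43b(r)$.

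Integrating over $I$ yields $\log\big(r_1/(16C_2\sqrt\delta)\big)\le32n$. ∎

### I. Proof of Proposition 1

On $\mathbb C=\mathbb R^2$, replace both $\alpha\partial f$ and $\alpha\partial g$ by multiplication by $i\beta$. Replace $\alpha\nabla h$ by multiplication by any $t$ with $|t-a/2|\le a/2$. Then $M=(2i\beta+t)/(1+i\beta)^2$ ranges over the disc $\mathcal D$ with center and radius
$$o=\frac{1-i}2-\frac{(1+i)a}{8\beta},\qquad\varrho=\frac{\sqrt2\,a}{8\beta}.$$
This disc contains $(1-i)/2$. Its distance from the real axis is $\delta/(2a_\star)$, and $\operatorname{Re}o\to-1/\sqrt2$ as $\delta\to0$.

Let $\Sigma$ be the union of $\mathcal D$, its complex conjugate, and the circle $|s-\frac12|=\frac12$. The proof of Lemma 3 applies to $\Sigma$ in the operator class. Let $P$ attain $E=E_m(\Sigma)$, and put $H=\log(|P|/E)$. As before, $H\le m$ near $-1/\sqrt2$.

Set $\ell^2=(\operatorname{Im}o)^2-\varrho^2$. The map $y=\arctan((s-\operatorname{Re}o)/\ell)$ takes the part of $|s-\operatorname{Re}o|<\ell$ between the two discs onto the rectangle $|\operatorname{Re}y|<\pi/4$, $|\operatorname{Im}y|<\kappa$, where
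$$\tanh\kappa=(|\operatorname{Im}o|-\varrho)/\ell\asymp\sqrt\delta.$$
Estimate (22), with $\theta=\kappa$ and $q=1/\kappa$, gives $H\le4me^{-\pi/(4\kappa)}$ on the vertical gap between the discs.

Join the segment $[o,\bar o]$ to the points $(1\mp i)/2$ inside the two discs, and close the curve with the right half of the circle $|s-\frac12|=\frac12$. This curve surrounds $|s|<1/2$ and lies in $\Sigma$ except for the gap. Cauchy's estimate gives
$$\tfrac12\le E\exp\big(4me^{-\pi/(4\kappa)}\big).$$
Hence $E\le1/10$ requires $m\ge\exp(c/\sqrt\delta)$. ∎
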